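# A Staircase of Phase Transitions in Adversarial Training of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can return a constant predictor even when a small robust network exists. We locate the onset of this failure exactly, for noisy Gaussian multi-index data and networks started with a small output layer. Let $\epsilon_k$ be the least $\mathcal L_2$ attack strength that can equalize the moments of the two classes up to degree $k$. For a fully connected network of any fixed depth, with input dimension $d$ and width $d^k\ll m\ll d^{k+1}$, the critical attack strength converges to $\epsilon_k$. Below it, SGD does at least as well as the best polynomial of degree $k$. Above it, SGD on all layers converges to the zero function. No architecture with the same number of last-layer features has a larger limit. Every nontrivial single-index task has infinitely many such steps. For trainable polynomial activations, we also prove that the final risk jumps at the transition.

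## 1 Introduction

Adversarial training is the standard way to fit a robust classifier, but it fails in situations where clean training has no difficulty. Madry et al. (2018) saw small networks settle on a constant prediction when trained against a strong attack. Liu et al. (2020) and Shah et al. (2020) report similar failures as the attack grows.

Xing, Song and Cheng (2022) proposed that the gap between clean and adversarial training reflects a phase transition in the attack strength $\epsilon$. For linear regression with $n$ samples, they place it at order $\sqrt{d/n}$. When $d\gtrsim n$, they show that the estimator shrinks to zero beyond that order. Their theory for neural networks covers a regime in which the network is approximately linear, and they ask how the architecture determines the critical strength in general.

We answer this question for the transition to the zero predictor. Training uses unlimited fresh samples, so the transition is due to optimization alone. Writing $\epsilon_c$ for its location, we prove

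$$d^k\ll m\ll d^{k+1}\quad\Longrightarrow\quad \epsilon_c\to\epsilon_k .$$

The mechanism is as follows. At this width, the initial features detect only the first $k$ moments of the classes, and an attack stronger than $\epsilon_k$ erases the differences between those moments. Clean training can amplify an arbitrarily weak remaining correlation. The adversarial loss instead has a kink at zero output, which drives the output layer to zero and so stops the hidden layers from moving.

**Contributions** Our results are the following.

- We bound the critical strength for every architecture in terms of its number of last-layer features (Theorem 1).
- Fully connected networks of every fixed depth attain the bound, for any Lipschitz non-affine activation, including ReLU. We describe SGD on both sides of the transition (Theorem 2).
- The attack raises the exponent of the width needed for training. For every nontrivial single-index task, this exponent tends to infinity as $\epsilon$ approaches the strength at which all prediction becomes impossible (Proposition 2).
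- With trainable polynomial activations, feature learning makes the transition discontinuous (Theorem 3).

## 2 Other Related Works

**Clean Training** Ghorbani et al. (2021) show that random features of width between $d^k$ and $d^{k+1}$ fit only polynomials of degree $k$ under square loss. Our counting step is the dimension argument of Kamath et al. (2020) and Hsu (2021). These results give approximation bounds in $L^2$. Trapping a trainable network requires a stronger conclusion: the robust advantage of its features must be exactly zero.

Ben Arous et al. (2021) introduced the information exponent, which controls how quickly clean SGD amplifies weak correlations. Bietti et al. (2023) study clean gradient flow with a trainable link function.

**Adversarial Training** Gao et al. (2019) prove convergence for very wide networks. Precise asymptotics are known for random features of width proportional to $d$ (Hassani and Javanmard, 2024) and for SGD on generalized linear models (Sabelli, 2026). Liu et al. (2020) prove that large attacks make the constant classifier optimal among linear models. Bubeck and Sellke (2021) use isoperimetry to bound the size needed for robust interpolation.

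The closest setting is that of Mousavi-Hosseini et al. (2024). They prove that clean feature learning followed by robust fitting of the output layer succeeds on multi-index data. They also observe experimentally that adversarial training of all layers can miss the hidden directions. The proof of Theorem 3 uses a continuous version of their averaging argument.

We also borrow two ideas. Bubeck et al. (2019) use moment matching to prove statistical query lower bounds for robust learning, and Bhagoji et al. (2019) describe the optimal robust risk through couplings.

## 3 Adversarial Training

**Data** Let $x\sim N(0,I_d)$ and $y\in\{\pm1\}$, with

$$\mathbb E[y\mid x]=\zeta(s),\qquad s=U^\top x .$$

The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns and is uniformly random, independently of the initialization. The integer $r$ and the function $\zeta$ do not depend on $d$. We assume balanced classes and some label noise: $\mathbb E\zeta=0$ and $|\zeta|\le1-2\nu$ for some $\nu>0$.

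All predictors are continuous with polynomial growth. We write $\mathcal P_k$ for the polynomials in $s$ of degree at most $k$.

**Loss** With $\ell(t)=\log(1+e^{-t})$, the adversarial risk and the mean adversarial margin are

$$R(f,\epsilon)=\mathbb E\max_{\|z\|\le\epsilon}\ell(yf(x+z)),\qquad M(f,\epsilon)=\mathbb E\min_{\|z\|\le\epsilon}yf(x+z).\tag{1}$$

Since $0\le\ell(t)-\log2+t/2\le t^2/8$, we have

$$R(f,\epsilon)\ge\log2-\tfrac12M(f,\epsilon),\qquad R(\alpha f,\epsilon)=\log2-\tfrac\alpha2M(f,\epsilon)+O(\alpha^2)\tag{2}$$

as $\alpha\downarrow0$. Thus a linear space $\mathcal V$ contains a predictor better than zero exactly when it contains one with positive margin. With the convention $\sup\emptyset=0$, define

$$\epsilon_c(\mathcal V)=\sup\{\epsilon\ge0: M(f,\epsilon)>0\text{ for some }f\in\mathcal V\},\qquad \epsilon_k=\epsilon_c(\mathcal P_k).$$

The numbers $\epsilon_k$ depend only on $\zeta$. For example, $\epsilon_0=0$ and $\epsilon_1=\|\mathbb E[ys]\|$.

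**Algorithm** A network is $f_{a,w}=\langle a,h_w\rangle$, with output weights $a\in\mathbb R^m$ and hidden weights $w$. Put $\theta=(a,w)$ and $f_t=f_{\theta^{(t)}}$. Step $t\ge0$ draws a fresh pair $(x_t,y_t)$, finds a maximizer $z_t$ in (1), and updates all parameters:

$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\nabla_\theta\,\ell\big(y_tf_{\theta^{(t)}}(x_t+z_t)\big).\tag{3}$$

The step sizes satisfy $\sum_t\eta_t=\infty$ and $\eta^2:=\sum_t\eta_t^2<\infty$.

For $\|w-w^{(0)}\|\le1$ and $\|z\|\le\epsilon$, assume that $\|h_w(x+z)\|\le B(x)$. Assume also that $\Lambda(x)\ge1$ bounds both the Lipschitz constant of $w\mapsto h_w(x+z)$ and the norm of the Jacobian used in (3). We require $B^2:=\mathbb EB(x)^2$ and $\Lambda:=\mathbb E\Lambda(x)$ to be finite.

We say that training *collapses* if $R(f_t,\epsilon)\ge\log2$ for every $t$ and $f_t\to0$ pointwise. From now on, $\epsilon_c$ denotes $\epsilon_c(\mathcal V)$ for the span $\mathcal V$ of the initial features. It is the exact threshold for collapse.

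**Proposition 1.** *Fix $U$ and a network whose initial features are linearly independent modulo constants. As $\|a^{(0)}\|+\eta\to0$, the following hold with probability tending to one.*

- *If $\epsilon>\epsilon_c$, training collapses.*
- *If $\epsilon<\epsilon_c$, some iterate has adversarial risk below $\log2$.*

All proofs are in the appendix.

## 4 The Critical Strength of Neural Networks

**Arbitrary Architectures** For $\epsilon>0$, define the mean oscillation

$$\mathrm{Osc}(f)=\mathbb E\Big[\max_{\|z\|\le\epsilon}f(x+z)-\min_{\|z\|\le\epsilon}f(x+z)\Big].$$

**Theorem 1.** *Let $k\ge0$ and $\epsilon>\epsilon_k$. There are $c,C>0$, depending only on $(\zeta,k,\epsilon)$, with the following property. If $\mathcal V$ is a space of predictors of dimension at most $m$, independent of $U$, then with probability at least $1-C\sqrt{m/d^{k+1}}$,*

$$M(f,\epsilon)\le-c\,\mathrm{Osc}(f)\qquad\text{for all }f\in\mathcal V.$$

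*On this event, $\epsilon_c(\mathcal V)\le\epsilon$.*

The constants involve no norm, smoothness or condition number of the features. The features may come from a network of any depth, with any number of hidden parameters.

**Fully Connected Networks** Fix $L\ge1$ and a Lipschitz, non-affine activation $\sigma$. Set $\phi_0(x)=x/\sqrt d$ and

$$h_l=\sigma(G_l\phi_{l-1}+\beta_l)\in\mathbb R^m,\qquad \phi_l=(h_l-\bar h_l)/\sqrt m,\qquad l=1,\dots,L.\tag{4}$$

Initially, $G_l$ has standard normal entries and $\beta_l$ has uniform entries on $[-1,1]$, all independent. The vector $\bar h_l=\mathbb E_xh_l$ is computed at initialization and then frozen, which amounts to initializing the biases so that pre-activations are centered. The output is $\langle a,h_L\rangle$, and $a$ and all $(G_l,\beta_l)$ are trained.

**Theorem 2.** *Train the network (4) with $\|a^{(0)}\|=o(m^{-1/2})$ and $\eta=o(1/m)$. Fix $k\ge0$ and $\epsilon$, and let $d,m\to\infty$.*

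1. *If $m/d^{k+1}\to0$ and $\epsilon>\epsilon_k$, training collapses with probability tending to one.*
2. *If $m/d^k\to\infty$ and $\epsilon<\epsilon_k$, then*
$$\inf_tR(f_t,\epsilon)\le\inf_{q\in\mathcal P_k}R(q,\epsilon)+o_P(1).$$
*The infimum on the right is a constant smaller than $\log2$.*

*If both width conditions hold, then $\epsilon_c\to\epsilon_k$ in probability.*

The limit depends on neither the depth nor the activation.

**The Steps** An *attack of strength $\epsilon$* is a random vector $z\in\mathbb R^r$ with $\|z\|\le\epsilon$, which may depend on $(s,y)$.

**Proposition 2.**

1. *The number $\epsilon_k$ is finite. It is the least strength of an attack under which $s+z$ has the same moments up to degree $k$ in both classes. As $k\to\infty$, it increases to the least strength $\epsilon_\infty$ that can make the two class distributions identical.*
2. *If $r=1$ and $\zeta$ is not almost everywhere zero, then $\epsilon_k<\epsilon_\infty$ for every $k$.*
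3. *For every $k\ge1$ and $\delta>0$, there is a task with $r=1$ and $\mathbb E[ys]\ne0$, and a strength $\epsilon>\epsilon_k$, at which some predictor has adversarial risk below $\delta$.*

**Remark 1.** Put $k(\epsilon)=\min\{k:\epsilon<\epsilon_k\}$. Then $k(0)$ is the information exponent, the lowest degree in the Hermite expansion of $\zeta$. Away from the step values, the critical width has order $d^{k(\epsilon)}$. By part 2, $k(\epsilon)\to\infty$ as $\epsilon\uparrow\epsilon_\infty$, even for a noisy halfspace. By part 3, $k(\epsilon)$ can be arbitrarily large while $k(0)=1$ and the optimal adversarial risk is nearly zero.

**Remark 2.** A width independent of $d$ suffices to *represent* a robust predictor. In one sufficiently large dimension $d_0$, Lemma 6 gives a network whose risk is within $\delta$ of that of any prescribed polynomial. Composing it with a suitable orthogonal projection gives the same risk, at the same width, in every dimension $d\ge d_0$.

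## 5 A Jump in the Final Risk

Below the threshold, the hidden layers can improve on the guarantee of Theorem 2. We follow this improvement to the end for two-layer networks with trainable activations.

Let $r=1$, $d\ge2$, $K\ge1$ and $0<\lambda\le1$. With $H_j$ the orthonormal Hermite polynomials, consider

$$f_{a,w}(x)=\sum_{i=1}^m\sum_{j=0}^Ka_{ij}H_j(w_i^\top x/\|w_i\|).$$

Start from $a=0$ and independent uniform unit vectors $w_i$. Add $\lambda\|a\|^2/2$ to the loss in (3), renormalize each $w_i$ after every step, and take $\eta_t=\eta_0(t+1)^{-3/4}$. Define

$$R^*(\epsilon)=\min_{b\in\mathbb R^{K+1}}\Big\{R\Big(\sum_jb_jH_j(s),\epsilon\Big)+\frac\lambda2\|b\|^2\Big\}.$$

**Theorem 3.** *If $k\le K$, $m/d^k\to\infty$ and $m/d^{k+1}\to0$, then $\epsilon_c\to\epsilon_k$ in probability. For fixed $d$, $m$ and $\delta>0$, and almost every initialization, the following hold with probability tending to one as $\eta_0\to0$.*

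- *If $\epsilon>\epsilon_c$, training collapses.*
- *If $\epsilon<\epsilon_c$, then $\limsup_tR(f_t,\epsilon)\le R^*(\epsilon)+\delta$. This holds for every choice of initial directions.*

By (2), $R^*(\epsilon)<\log2$ whenever $\epsilon<\epsilon_K$. At each step $\epsilon_k<\epsilon_K$, the final risk therefore jumps by an amount that does not vanish as $d$ grows.

## 6 What Can Be Done If $\epsilon>\epsilon_c$?

More data and longer training do not prevent the collapse, since both are unlimited in our results. Multiplying the hidden step sizes by any factor only multiplies the failure bound in Lemma 2(a) by that factor.

One remedy is to increase the width beyond $d^{k(\epsilon)}$. Another is to make the initial features depend on $U$, as clean pre-training does. In Section 5, suppose $k(0)\le K$. Then $\epsilon_c>0$ almost surely, so clean training succeeds even with $m=1$. The proof shows that it brings one direction arbitrarily close to $\pm U$. Restarting from such directions with $a=0$ succeeds at any given $\epsilon<\epsilon_K$. Fine-tuning and training from scratch thus have different outcomes throughout $(\epsilon_c,\epsilon_K)$.

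## 7 Conclusion

The attack strength at which a network collapses is a staircase in $\log m/\log d$. Its steps solve a moment matching problem that depends only on the task.

The results assume Gaussian inputs, label noise, exact $\mathcal L_2$ attacks, a small initial output layer and small square-summable step sizes. We do not determine $\epsilon_c$ in the windows $m\asymp d^k$. The jump in the final risk is proved only for the networks of Section 5, and without a bound on the training time.

## A Proofs

We use three standard facts about Gaussian measure (Ledoux and Talagrand, 1991). Here $\Phi$ is the normal distribution function.

- *Isoperimetry.* If a set has measure $\Phi(-b)$, its open $\epsilon$-neighborhood has measure at least $\Phi(\epsilon-b)$.
- *Concentration.* A $1$-Lipschitz function differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/2}$.
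- *Hypercontractivity.* A polynomial $g$ of degree at most $J$ satisfies $\|g\|_p\le(p-1)^{J/2}\|g\|_2$ for $p\ge2$.

Throughout, $Z$ is a standard normal variable.

### A.1 Proposition 1

**Lemma 1.** *If $f$ is nonconstant, $\epsilon'<\epsilon$ and $M(f,\epsilon')\le0$, then $M(f,\epsilon)<0$.*

*Proof.* The margin is nonincreasing in the strength, so we may assume the two margins are equal. Both classes have positive density. By continuity, the minimum and maximum of $f$ over every ball of radius $\epsilon$ then equal those over the concentric ball of radius $\epsilon'$.

Hence $F(x)=\min_{\|z\|\le\epsilon'}f(x+z)$ satisfies $F(x)\le F(x')$ whenever $\|x-x'\|\le\epsilon-\epsilon'$. So $F$ is constant and equals $\inf f$. The same reasoning applies to the maximum, and $M(f,\epsilon)=(\inf f-\sup f)/2<0$. □

**Lemma 2.**

(a) *Suppose $0<\mu\le\Lambda$ and $M(f_{a,w^{(0)}},\epsilon)\le-2\mu\|a\|$ for all $a$. Then training collapses except with probability at most $(\Lambda/\mu)^2(\|a^{(0)}\|^2+B^2\eta^2)$.*

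(b) *Let $\|\bar a\|\le1$ and $\delta>0$. Put $Q=\|a^{(0)}-\bar a\|^2+B^2\eta^2$ and $\Delta=\min\{1,\delta/(2\Lambda\|\bar a\|)\}$. Then some iterate satisfies $R(f_t,\epsilon)\le R(f_{\bar a,w^{(0)}},\epsilon)+\delta$, except with probability at most $Q+2\Lambda Q/(\delta\Delta)$.*

*Proof.* Let $\mathbb E_t$ denote expectation given the past. The loss at $x_t+z_t$ is convex in $a$, the perturbation $z_t$ is optimal for $f_t$, and $|\ell'|\le1$. Therefore, while $\|w^{(t)}-w^{(0)}\|\le1$,

$$\begin{aligned}\mathbb E_t\|a^{(t+1)}-\bar a\|^2&\le\|a^{(t)}-\bar a\|^2-2\eta_t\big[R(f_t,\epsilon)-R(f_{\bar a,w^{(t)}},\epsilon)\big]+B^2\eta_t^2,\\ \mathbb E_t\|w^{(t+1)}-w^{(t)}\|&\le\Lambda\eta_t\|a^{(t)}\|.\end{aligned}\tag{5}$$

In this region, $R(f_{a,w},\epsilon)$ and $M(f_{a,w},\epsilon)$ are $\Lambda\|a\|$-Lipschitz in $w$.

(a) Take $\bar a=0$, and let $T$ be the first time that $\|w^{(t)}-w^{(0)}\|>\mu/\Lambda$. For $t<T$ we have $M(f_t,\epsilon)\le-\mu\|a^{(t)}\|$. By (2), the bracket in (5) is at least $\mu\|a^{(t)}\|/2$. Summing gives

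$$\mu\,\mathbb E\sum_{t<T}\eta_t\|a^{(t)}\|\le\|a^{(0)}\|^2+B^2\eta^2.$$

The second line of (5) and Markov's inequality give the stated bound on $\mathbb P(T<\infty)$.

On $\{T=\infty\}$, every iterate has risk at least $\log2$. The process $\|a^{(t)}\|^2+B^2\sum_{i\ge t}\eta_i^2$, stopped at $T$, is a nonnegative supermartingale, so $\|a^{(t)}\|$ converges. Its limit is zero because $\sum\eta_t\|a^{(t)}\|<\infty$ and $\sum\eta_t=\infty$.

(b) Let $T$ be the first time that the target risk is reached, or $\|w^{(t)}-w^{(0)}\|>\Delta$, or $\|a^{(t)}-\bar a\|>1$. Before $T$, the bracket in (5) is at least $\delta/2$, so $\delta\,\mathbb E\sum_{t<T}\eta_t\le Q$. In particular, $T$ is almost surely finite.

Since $\|a^{(t)}\|\le2$ before $T$, the second cause has probability at most $2\Lambda Q/(\delta\Delta)$. Fatou's lemma gives $\mathbb E\|a^{(T)}-\bar a\|^2\le Q$, so the third has probability at most $Q$. □

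*Proof of Proposition 1.* If $\epsilon>\epsilon_c$, Lemma 1 makes the margin negative on the unit sphere of output weights. Compactness and positive homogeneity give the hypothesis of Lemma 2(a).

If $\epsilon<\epsilon_c$, choose a unit vector $a$ with margin $M_0>0$. Apply Lemma 2(b) with $\bar a=\alpha a$ and $\delta=\alpha M_0/4$. For small $\alpha$, (2) puts the target risk below $\log2$. The radius $\Delta$ does not depend on $\alpha$, and $Q\to\alpha^2$. The limiting failure probability is thus $O(\alpha)$, and $\alpha$ is arbitrary. □

### A.2 Theorem 1

Given $x$, each label has probability at least $\nu$. Consequently,

$$M(f,\epsilon)\le\mathbb E[f\,\zeta(s)]-\nu\,\mathrm{Osc}(f).\tag{6}$$

Define the norm $N(g)=\sup_{p\ge2}e^{-\epsilon^2p/8}\|g\|_p$. It is at most $\|g\|_\infty$. By hypercontractivity, $N(g)\le C_{J,\epsilon}\|g\|_2$ for polynomials of degree at most $J$, in any dimension.

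**Lemma 3.** *In every dimension, $|\mathrm{Cov}(f,g)|\le C_\epsilon\,\mathrm{Osc}(f)\,N(g)$.*

*Proof.* We have $\mathrm{Cov}(f,g)=\int\mathrm{Cov}(1_{\{f>t\}},g)\,dt$. Fix $t$, and let $A$ be whichever of $\{f>t\}$ and its complement has smaller measure. If $A$ is null, the integrand vanishes. Otherwise write its measure as $\Phi(-b)$ with $b\ge0$. Hölder's inequality with $p=2+2b/\epsilon$ gives

$$|\mathrm{Cov}(1_A,g)|\le2\Phi(-b)^{1-1/p}e^{\epsilon^2p/8}N(g).$$

Let $E_t$ be the set of $x$ whose $\epsilon$-ball meets both $A$ and its complement. Isoperimetry gives $\mathbb P(E_t)\ge\Phi(\epsilon-b)-\Phi(-b)$. The ratio

$$\frac{\Phi(-b)^{1-1/p}e^{\epsilon^2p/8}}{\Phi(\epsilon-b)-\Phi(-b)}$$

is continuous in $b\ge0$ and equals $e^{-\epsilon b/2+o(b)}$ as $b\to\infty$, so it is bounded. Finally, $\int\mathbb P(E_t)\,dt=\mathrm{Osc}(f)$. □

The next lemma bounds the margin of every predictor using one fixed polynomial.

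**Lemma 4.** *If $\epsilon>\epsilon_k$, there are $c>0$ and a polynomial $P$ on $\mathbb R^r$, orthogonal to $\mathcal P_k$, such that for all $d$, $U$ and $f$,*

$$M(f,\epsilon)\le\mathbb E[f(x)P(U^\top x)]-c\,\mathrm{Osc}(f).$$

*Proof.* **Step 1: a bounded function in place of $P$.** Call an attack of strength $\epsilon$ *regular* if the signed measure $A\mapsto\mathbb E[y1\{s+z\in A\}]$ has a bounded density $g_1$ with respect to $N(0,I_r)$. The part of $x$ orthogonal to $U$ is independent of $(s,y,z)$. Hence a regular attack gives

$$M(f,\epsilon)\le\mathbb E[yf(x+Uz)]=\mathbb E[f\,g_1(s)].$$

The functionals $q\mapsto\mathbb E[qg_1]$ of regular attacks form a convex set $\mathcal C$ in the dual of $\mathcal P_k/\mathbb R$. We claim that $0$ is an interior point.

Fix $\epsilon'\in(\epsilon_k,\epsilon)$ and a nonconstant $q\in\mathcal P_k$. By Lemma 1, $M(q,\epsilon')<0$. For $s$ in a large ball, use the optimal attack of strength $\epsilon'$ against $q$, plus uniform noise from a small ball. Elsewhere use $z=0$. This attack is regular. By dominated convergence, it has $\mathbb E[yq(s+z)]<0$ for suitable radii. Every nonzero linear functional therefore takes a negative value on $\mathcal C$, and the claim follows by separation.

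A small negative multiple of the functional $q\mapsto\mathbb E[q\zeta]$ thus lies in $\mathcal C$. So for some $\alpha\in(0,1)$ and some regular attack, $g=\alpha\zeta+(1-\alpha)g_1$ is orthogonal to $\mathcal P_k$. Combining the last display with (6),

$$M(f,\epsilon)\le\mathbb E[f\,g(s)]-\alpha\nu\,\mathrm{Osc}(f).$$

**Step 2: polynomial approximation in $N$.** Approximate $g$ in $L^2$ by compactly supported continuous functions bounded by $\|g\|_\infty$. They also converge in $N$: interpolation handles bounded $p$, and the factor $e^{-\epsilon^2p/8}$ handles large $p$.

Next, the functions $q(s)e^{-\epsilon\|s\|/2}$, with $q$ a polynomial, are dense in $C_0(\mathbb R^r)$. Indeed, suppose a finite signed measure $\omega$ annihilates them. Then $e^{-\epsilon\|s\|/2}\omega$ has an exponential moment and all its moments vanish. Its Fourier transform is analytic, hence zero, and $\omega=0$.

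Any compactly supported continuous function is therefore within $\delta e^{\epsilon\|s\|/2}$ of a polynomial, for every $\delta>0$. The Gaussian moment generating function bound for Lipschitz functions gives $\|e^{\epsilon\|s\|/2}\|_p\le e^{\epsilon\sqrt r/2+\epsilon^2p/8}$, so this weight has finite norm $N$. It follows that polynomials $P$ can make $N(g-P)$ arbitrarily small.

The projection of $P$ onto $\mathcal P_k$ has $L^2$ norm at most $\|g-P\|_2$. Subtracting it, we may assume $P\perp\mathcal P_k$. Now $g-P$ has mean zero. Once $N(g-P)$ is small, Lemma 3 gives $|\mathbb E[f\,(g-P)(s)]|\le\alpha\nu\,\mathrm{Osc}(f)/2$. Take $c=\alpha\nu/2$. □

*Proof of Theorem 1.* Condition on $\mathcal V$ and write $P_U=P(U^\top x)$. Let $\Pi$ be the orthogonal projection onto mean-zero polynomials on $\mathbb R^d$ of degree at most $\deg P$. Lemma 3 gives

$$\|\Pi f\|_2^2=\mathrm{Cov}(f,\Pi f)\le C_1\mathrm{Osc}(f)\|\Pi f\|_2.$$

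Let $\Pi'$ be the orthogonal projection onto $\Pi\mathcal V$, which has dimension at most $m$. For all $f\in\mathcal V$,

$$\mathbb E[fP_U]=\langle\Pi f,\Pi'P_U\rangle\le C_1\mathrm{Osc}(f)\,\|\Pi'P_U\|_2.$$

Put $\Sigma=\mathbb E_U[P_U\otimes P_U]$, and let $U'$ be an independent copy of $U$. Then

$$\mathbb E_U\|\Pi'P_U\|_2^2=\mathrm{tr}(\Pi'\Sigma)\le\sqrt m\,\|\Sigma\|_F=\sqrt{m\,\mathbb E\langle P_U,P_{U'}\rangle^2}.$$

If $T_j$ are the normalized Hermite coefficient tensors of $P$, then $\langle P_U,P_{U'}\rangle=\sum_{j>k}\langle T_j,(U^\top U')^{\otimes j}T_j\rangle$. Its absolute value is at most $\|P\|_2^2\|U^\top U'\|_{\rm op}^{k+1}$. Each of the $r^2$ entries of $U^\top U'$ is $O(d^{-1/2})$ in every $L^p$. Hence

$$\mathbb E_U\|\Pi'P_U\|_2^2\le C\sqrt{m/d^{k+1}}.$$

By Markov's inequality, $C_1\|\Pi'P_U\|_2\le c/2$ with the stated probability. Lemma 4 finishes the proof. □

### A.3 Theorem 2

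Let $D=\min(d,m)$. All features in the next three lemmas are taken at initialization. Unless we condition explicitly, $O(\cdot)$ and convergence are meant in every fixed $L^p$, over the inputs and the weights.

**Lemma 5.** *For each $l$, $\mathrm{Lip}(\phi_l)=O(D^{-1/2})$, and $\|\phi_l(x)\|$ converges to a constant $\rho_l>0$. For independent inputs $x,x'$,*

$$\langle\phi_l(x),\phi_l(x')\rangle=O(D^{-1/2}).\tag{7}$$

*Proof.* A Gaussian $m\times m'$ matrix has operator norm $O(\sqrt m+\sqrt{m'})$. This gives the Lipschitz bound, which also holds with a fixed constant with probability tending to one. Given $x'$, the left side of (7) is centered, with Lipschitz constant at most $\mathrm{Lip}(\phi_l)\|\phi_l(x')\|$. So (7) follows from the other two claims by concentration.

For the norm, use induction from $\rho_0=1$. Given $x$ and the earlier layers, $\|\phi_l(x)\|^2$ is an average of $m$ independent, identically distributed terms, each $O(1)$. Its conditional mean is

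$$\mathbb E_{x',x''}[\mathsf K(x,x)-2\mathsf K(x,x')+\mathsf K(x',x'')],$$

where $\mathsf K(x,x')$ is the expected product of one unit's values at $x$ and $x'$. This kernel is a continuous function, of at most linear growth, of the Gram matrix of $\phi_{l-1}(x)$ and $\phi_{l-1}(x')$. By the induction hypothesis and (7), the mean converges to

$$\rho_l^2=\mathbb E_\beta\mathrm{Var}_Z\,\sigma(\rho_{l-1}Z+\beta)>0.\qquad\square$$

Write $F\approx F'$ if $\max_{\|z\|\le\epsilon}|F(x+z)-F'(x+z)|\to0$.

**Lemma 6.** *Suppose $k\ge1$ and $m/d^k\to\infty$. For every unit vector $u$, every $0\le j\le k$ and every layer $l\ge1$, there is $a$ with $\|a\|=O(\sqrt{d^j/m})$ and $\langle a,h_l\rangle\approx(u^\top x)^j$.*

*Proof.* Here $D=d$ eventually. Put $\phi=\phi_{l-1}$ and $\rho=\rho_{l-1}$. By induction on $l$, we may assume that there is $v$ with

$$\|v\|=O(\sqrt d),\qquad\langle v,\phi\rangle\approx u^\top x.$$

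For $l=1$, take $v=\sqrt d\,u$. For later layers, take $v=\sqrt m\,a$ from the case $j=1$ in the preceding layer. Centering changes this function by a constant that tends to zero.

Let $\sigma_t(\beta)=\mathbb E\sigma(tZ+\beta)$. The function $\sigma_\rho$ is analytic and Lipschitz. It is not affine, because Gaussian convolution is injective and fixes affine functions. Hence $\sigma_\rho^{(j)}$ does not vanish identically on $(-1,1)$. Choose $\chi\in C_c^\infty(-1,1)$ with $\mathbb E[\chi(\beta)\sigma_\rho^{(j)}(\beta)]=1$.

Let $G_i,\beta_i$ be the rows and biases of layer $l$. Let $\hat v=v/\|v\|$, or any unit vector if $v=0$. With $\mathrm{He}_j$ the monic Hermite polynomial, set

$$a_i=c_i/m,\qquad c_i=\|v\|^j\,\mathrm{He}_j(G_i^\top\hat v)\,\chi(\beta_i).$$

The bound on $\|a\|$ is immediate. Gaussian integration by parts shows that the mean of $\langle a,h_l\rangle$ over layer $l$ is $\langle v,\phi\rangle^j\,\Gamma(\|\phi\|)$, where

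$$\Gamma(t)=\mathbb E[\chi(\beta)\sigma_t^{(j)}(\beta)]=(-1)^j\mathbb E[\chi^{(j)}(\beta)\sigma_t(\beta)].$$

The last expression is Lipschitz on $[0,\infty)$, and $\Gamma(\rho)=1$. By Lemma 5, the mean is $\approx(u^\top x)^j$.

It remains to bound the fluctuation. Condition on $x$ and the earlier layers. At $z=0$, it is a centered average of independent terms, of size $O(\sqrt{d^j/m})$.

For the increments in $z$, apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The latter removes coordinatewise Lipschitz maps vanishing at zero from the supremum of a Rademacher sum, at a constant cost in $L^p$. With independent signs $\varepsilon_i$, it suffices to bound

$$\max_{\|z\|\le\epsilon}\Big|\Big\langle\frac1m\sum_i\varepsilon_ic_iG_i,\ \phi(x+z)-\phi(x)\Big\rangle\Big|.$$

The component of the sum along $\hat v$ is $O(\sqrt{d^j/m})$. Given the $c_i$ and $\varepsilon_i$, the orthogonal component is $\|a\|$ times a standard Gaussian vector $G'$ in $\hat v^\perp$.

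The increments of $\langle G',\phi(x+z)\rangle$ have variance at most $\mathrm{Lip}(\phi)^2\|z-z'\|^2$. Sudakov–Fernique comparison with a linear process on $\mathbb R^d$, followed by concentration, gives

$$\max_{\|z\|\le\epsilon}|\langle G',\phi(x+z)-\phi(x)\rangle|=O(\epsilon\sqrt d\,\mathrm{Lip}(\phi))=O(1).$$

The whole fluctuation is thus $O(\sqrt{d^j/m})\to0$. □

**Lemma 7.** *Suppose $\epsilon>0$ and $m\le d^{k+1}$. There is $c>0$ such that, with probability tending to one, $\mathrm{Osc}(\langle a,h_L\rangle)\ge c\|a\|_\infty$ for all $a$.*

*Proof.* Put $\phi=\phi_{L-1}$, $\rho=\rho_{L-1}$ and $\hat\phi=\phi/\|\phi\|$, using any fixed unit vector where $\phi=0$. Condition on the earlier layers. By Lemma 5, we may assume $\mathrm{Lip}(\phi)\le C/\sqrt D$ and $\mathbb E_x(\|\phi\|-\rho)^2=o(1)$. Then $\|\phi\|\in[\rho/2,2\rho]$ outside an event of probability $O(e^{-cD})$, so (7) also holds for $\hat\phi$. Note that $m\le D^{k+1}$.

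Set $n=8k+9$. Since $\sigma$ is not a polynomial, each $\beta\in[-1,1]$ admits $\Psi_\beta\in C_c^\infty(\mathbb R)$ with

$$\mathbb E[\Psi_\beta(Z)Z^j]=0\quad(j<n),\qquad\mathbb E[\Psi_\beta(Z)\sigma(\rho Z+\beta)]\ge2.$$

By compactness, these functions can be chosen from a finite list. With $G_i,\beta_i$ the rows and biases of layer $L$, define

$$\psi_i=\Psi_{\beta_i}(G_i^\top\hat\phi),\qquad A_{ij}=\mathrm{Cov}_x(\psi_i,h_{L,j}).$$

*Off-diagonal entries.* For each $\Psi$ in the list, the Hermite expansion gives

$$\big|\mathbb E_G\Psi(G^\top\hat\phi(x))\Psi(G^\top\hat\phi(x'))\big|\le C|\langle\hat\phi(x),\hat\phi(x')\rangle|^n.$$

For $i\ne j$, write $A_{ij}^2$ as an integral over two independent inputs and use the independence of the two units. This gives $\mathbb EA_{ij}^2=O(D^{-n/2})$. Hence $\mathbb E\sum_{i\ne j}|A_{ij}|=O(m^2D^{-n/4})\to0$.

*Diagonal entries.* Let $W(G)$ be the $1$-Wasserstein distance between $N(0,\rho^2)$ and the law of $G^\top\phi(x)$ under $x$. Expanding the square and using (7), as in Diaconis and Freedman (1984), gives

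$$\mathbb E_G\big|\mathbb E_xe^{\mathrm itG^\top\phi}-e^{-t^2\rho^2/2}\big|^2\to0\qquad\text{for every }t.$$

The second moments are bounded in probability, so $W(G)\to0$ in probability.

Since $\phi$ is centered, $\mathbb E_x|(G-G')^\top\phi|\le C\|G-G'\|/\sqrt D$. Thus $W$ is $C/\sqrt D$-Lipschitz. Concentration and a union bound give $\max_iW(G_i)\to0$ in probability.

The functions $\Psi$ are smooth with compact support, so replacing $\hat\phi$ by $\phi/\rho$ changes $A_{ii}$ by $o(1)$, uniformly in $i$. The resulting integrands are uniformly Lipschitz functions of $G_i^\top\phi$. Therefore $\min_iA_{ii}\ge1$ with probability tending to one.

Now choose $i$ with $|a_i|=\|a\|_\infty$. The two estimates give $|\mathrm{Cov}(\langle a,h_L\rangle,\psi_i)|\ge\|a\|_\infty/2$. The $\psi_i$ are uniformly bounded, so Lemma 3 proves the claim. □

*Proof of Theorem 2.* We first bound $\Lambda$ and $B$. Within distance one of $w^{(0)}$, a change $\delta w$ in the hidden weights changes the features by

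$$\|\delta h_l\|\le\mathrm{Lip}(\sigma)\Big[(1+\|\phi_{l-1}\|)\|\delta w\|+\frac{\|G_l\|_{\rm op}+1}{\sqrt m}\|\delta h_{l-1}\|\Big],$$

where the last term is absent for $l=1$. The same recursion bounds the Jacobian. By induction and Lemma 5, $\Lambda=O_P(1)$ and $B^2=O_P(m)$.

In case 1, Theorem 1 and Lemma 7 give $M(f_{a,w^{(0)}},\epsilon)\le-c\|a\|/\sqrt m$ for all $a$, with probability tending to one. The failure bound in Lemma 2(a) is then $O_P(m\|a^{(0)}\|^2+m^2\eta^2)=o_P(1)$.

In case 2, every $q\in\mathcal P_k$ is a fixed linear combination of powers $(u^\top x)^j$, with $j\le k$ and $u$ in the span of $U$. Lemma 6 gives $\bar a$ with $\|\bar a\|\to0$ and $f_{\bar a,w^{(0)}}\approx q$. Its risk and margin converge to those of $q$. For each fixed $\delta$, the failure bound in Lemma 2(b) tends to zero. The infimum over $\mathcal P_k$ is below $\log2$ by (2).

Finally, the convergence of margins shows that $\epsilon_c\ge\epsilon$ with probability tending to one, for each $\epsilon<\epsilon_k$. Theorem 1 gives the matching upper bound. □

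### A.4 Proposition 2

*Proof.* **Part 1.** For nonconstant $q\in\mathcal P_k$, (6) shows that $M(q,\epsilon)\to-\infty$ as $\epsilon\to\infty$. The increasing open sets $\{q:M(q,\epsilon)<0\}$ thus cover the unit sphere of $\mathcal P_k/\mathbb R$. By compactness, $\epsilon_k<\infty$.

The joint laws of $(s,y,z)$ for attacks of strength $\epsilon$ form a convex, weakly compact set on which polynomials are uniformly integrable. So the functionals $q\mapsto\mathbb E[yq(s+z)]$ form a compact convex set. By separation, it contains zero exactly when $M(\cdot,\epsilon)\le0$ on $\mathcal P_k$, that is, when $\epsilon\ge\epsilon_k$.

Clearly $\epsilon_k\le\epsilon_\infty$. If $\lim_k\epsilon_k$ is finite, a weak limit of moment matching attacks has that strength and matches all moments. The attacked distributions have Gaussian tails, so they are equal.

**Part 2.** Suppose $\epsilon_k=\epsilon_\infty=\epsilon$. This number is finite and positive. By compactness, some nonconstant $q\in\mathcal P_k$ has $M(q,\epsilon)\ge0$. Part 1 gives a coupling $(S_+,S_-)$ of the classes for which the intervals $I_\pm=[S_\pm-\epsilon,S_\pm+\epsilon]$ intersect. We have

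$$2M(q,\epsilon)=\mathbb E\Big[\min_{I_+}q-\max_{I_-}q\Big].$$

The integrand is nonpositive, and it is negative whenever $I_+\cap I_-$ has interior. Hence $|S_+-S_-|=2\epsilon$ almost surely. At $t=\pi/(2\epsilon)$, this gives $e^{\mathrm itS_+}+e^{\mathrm itS_-}=0$. But the two class distributions average to $N(0,1)$, whose characteristic function has no zeros.

**Part 3.** Hobby and Rice (1965) show that any $n$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $n$ sign changes. After the change of variable $\Phi$, this gives such a function $\zeta_0\perp\mathcal P_k$ with at most $k+1$ sign changes. Set

$$\zeta=(1-4\nu)\zeta_0+\alpha\,\mathrm{sign},\qquad0<\alpha\le2\nu.$$

Then $\mathbb E[ys]\ne0$ and $\mathbb P(y\ne\zeta_0(s))\le3\nu$.

Let $f$ be continuous, bounded in absolute value by $A$, and equal to $A\zeta_0$ at distance more than $\epsilon$ from the sign changes. Then

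$$R(f,\epsilon)\le\ell(A)+(A+1)\big(3\nu+2(k+1)\epsilon\big).$$

This is below $\delta$ if we choose $A$ large and then $\nu,\epsilon$ small. For $q\in\mathcal P_k$, (6) and Lemma 3 at strength $\epsilon/2$ give $M(q,\epsilon/2)\le(C\alpha-\nu)\mathrm{Osc}(q)$. For small $\alpha$, it follows that $\epsilon_k\le\epsilon/2$. □

### A.5 Theorem 3

Write $u=U$ and $F(\theta)=R(f_\theta,\epsilon)+\lambda\|a\|^2/2$. Parameters range over the set $\Theta$ on which all $w_i$ have unit norm.

**Lemma 8.** *Suppose $F(\theta)<\log2$ and, for some $\kappa$,*

$$F(\theta')\ge F(\theta)-\kappa\|\theta'-\theta\|^2\qquad\text{for all }\theta'\in\Theta.\tag{8}$$

*Then some $w_i$ equals $\pm u$, and $F(\theta)\le R^*(\epsilon)$.*

*Proof.* Use $\parallel$ and $\perp$ for components along and orthogonal to $u$. For $\tau\in(0,1]$, put

$$n_i=\|w_i^\parallel+\tau w_i^\perp\|,\qquad w_i(\tau)=\frac{w_i^\parallel+\tau w_i^\perp}{n_i},\qquad a_{ij}(\tau)=n_i^ja_{ij}.$$

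Let $x'$ be an independent Gaussian input. The identity $\mathbb EH_j(nt+\sqrt{1-n^2}Z)=n^jH_j(t)$ gives

$$f_{\theta(\tau)}(x)=\mathbb E_{x'}f_\theta\big(x^\parallel+\tau x^\perp+\sqrt{1-\tau^2}\,x'^\perp\big).$$

The argument on the right has the same joint law with $y$ as $x$ does. Also, $z\mapsto z^\parallel+\tau z^\perp$ maps the attack ball into itself. By Jensen's inequality, $R(f_{\theta(\tau)},\epsilon)\le R(f_\theta,\epsilon)$. Since $n_i^2=1-(1-\tau^2)\|w_i^\perp\|^2$,

$$F(\theta(\tau))\le F(\theta)-\frac\lambda2(1-\tau^2)\sum_i\sum_{j\ge1}a_{ij}^2\|w_i^\perp\|^2.$$

As $\|\theta(\tau)-\theta\|=O(1-\tau)$ near $\tau=1$, condition (8) forces the double sum to vanish. Constants have risk at least $\log2$, so some $a_{ij}$ with $j\ge1$ is nonzero. For that unit, $w_i=\pm u$.

Finally, $F$ is convex in $a$, so (8) makes $a$ optimal for the given directions. Using unit $i$ alone attains $R^*(\epsilon)$. □

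*Proof of Theorem 3.* **The threshold.** Theorem 1 gives the upper bound on $\epsilon_c$. If $m\ge\binom{d+k-1}{k}$, the tensors $w_i^{\otimes j}$ almost surely span the symmetric tensors for each $j\le k$. The feature space then contains $\mathcal P_k$, so $\epsilon_c\ge\epsilon_k$.

From now on $d$ and $m$ are fixed, and constants may depend on them. The gradient in $w_i$ is tangent to the sphere, so renormalization is the projection onto the unit ball. It therefore does not increase the distance to any point of $\Theta$.

**The case $\epsilon>\epsilon_c$.** The features are analytic in $w$, so their rank modulo constants is almost surely maximal at $w^{(0)}$. A subfamily that is a basis there remains a basis nearby. Apply Lemma 1 and compactness to that subfamily. We obtain $\Delta>0$ such that $M(f_{a,w},\epsilon)\le0$ for all $a$ whenever $\|w-w^{(0)}\|\le\Delta$.

Let $T$ be the exit time from this neighborhood, and put $v_t=\mathbb E[\|a^{(t)}\|^21\{t<T\}]$. With weight decay, the argument for (5) gives

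$$v_{t+1}\le(1-\lambda\eta_t)v_t+B^2\eta_t^2.$$

For $e_t=(v_t+B^2\eta_t)^{1/2}$, this implies $e_{t+1}^2\le(1-\lambda\eta_t)e_t^2+2B^2\eta_t^2$. By concavity of the square root,

$$e_{t+1}\le(1-\lambda\eta_t/2)e_t+B\eta_t^{3/2}.$$

Summing shows that $\mathbb E\sum_{t<T}\eta_t\|a^{(t)}\|\le\sum_t\eta_te_t=O(\sqrt{\eta_0})$. The proof of Lemma 2(a) now gives collapse with probability tending to one.

**The case $\epsilon<\epsilon_c$.** We use the envelope method of Davis and Drusvyatskiy (2019). For $\kappa\ge1$, let

$$\tilde F(\theta)=\min_{\theta'\in\Theta}\{F(\theta')+\kappa\|\theta'-\theta\|^2\}.$$

This function is continuous. If $\tilde F(\theta)\le\log2$, then $\theta$ and its minimizer $\theta'$ are within distance one, and both lie in the compact set $\Theta_0=\{\|a\|\le\sqrt{2/\lambda}+1\}$. Since $F$ is Lipschitz on $\Theta_0$, such points satisfy $0\le F-\tilde F\le C/\kappa$. Choose $\kappa$ so that $C/\kappa\le\delta$.

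On $\Theta_0$, the loss at a fixed attacked input has first and second derivatives bounded by a polynomial in $\|x\|$. Let $g_t$ be the stochastic gradient. After increasing $\kappa$, Taylor's formula and the optimality of $z_t$ give

$$F(\theta')\ge F(\theta^{(t)})+\langle\mathbb E_tg_t,\theta'-\theta^{(t)}\rangle-\kappa\|\theta'-\theta^{(t)}\|^2$$

for $\theta',\theta^{(t)}\in\Theta_0$. Take $\theta'$ to be the minimizer for $\theta^{(t)}$, and use it as a candidate for $\theta^{(t+1)}$. While $\tilde F(\theta^{(t)})\le\log2$, we obtain

$$\tilde F(\theta^{(t+1)})\le\tilde F(\theta^{(t)})-2\kappa\eta_t(F-\tilde F)(\theta^{(t)})+\xi_t+\kappa\eta_t^2\|g_t\|^2,\tag{9}$$

where $\xi_t=2\kappa\eta_t\langle g_t-\mathbb E_tg_t,\theta'-\theta^{(t)}\rangle$ is a martingale difference with variance $O(\eta_t^2)$.

Stop when $\tilde F$ first exceeds $\log2$. The series formed by the last two terms of (9) converges almost surely. By the inequalities of Doob and Markov, its partial sums tend uniformly to zero in probability as $\eta_0\to0$.

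Since $\epsilon<\epsilon_c$, (2) gives $\tilde F(\theta^{(0)})<\log2$. With probability tending to one, $\tilde F(\theta^{(t)})$ therefore stays below a constant smaller than $\log2$. On that event, (9) shows that it converges and that $\sum_t\eta_t(F-\tilde F)(\theta^{(t)})<\infty$.

Because $\sum_t\eta_t=\infty$, some limit point $\theta$ satisfies $F(\theta)=\tilde F(\theta)<\log2$. This equality is condition (8). Lemma 8 gives $\lim_t\tilde F(\theta^{(t)})\le R^*(\epsilon)$, and hence $\limsup_tR(f_t,\epsilon)\le R^*(\epsilon)+\delta$. □
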